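\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\def\NN{\mathbb N}
\def\ZZ{\mathbb Z}
\def\EE{\mathbb E}
\def\FF{\mathbb F}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\av}{av}

\title{The Low-Degree Threshold for Classification\\ with Decision Boundaries from Korobov Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
This paper studies binary classification on $[-1,1]^d$, $d\ge2$, with bounded marginal density and bounded label noise. The Bayes rule is the sign of a function from the Korobov space $X^{2,p}$, $1\le p\le\infty$, which is normalized by a margin condition and has norm at most $B$. We ask which power of $B$ gives enough examples for every fixed excess misclassification error. With unlimited computation the exponent is $1/2$ in all dimensions. We prove that it is exactly $(d+1)/4$ for learners whose predictions are low-degree polynomials in the labels, so a gap opens already in the plane. The upper bound is given by a polynomial-time multiscale algorithm which needs no noise condition. For comparison, the exponent is $d/2$ for statistical query learners, and for $d\ge3$ it is at least $d/4$ for all polynomial-time learners if sparse noisy linear equations are hard.
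\end{abstract}

\section{Introduction}

Mixed smoothness is a standard structural assumption under which learning escapes the curse of dimensionality. For classification, the guarantees usually concern minimizers of an empirical error, and they leave open whether an efficient algorithm can do as well. This paper measures how much of the advantage of the Korobov space survives when computation is restricted.

Let $D=[-1,1]^d$ with $d\ge2$, and let $\mu$ be the uniform probability measure on $D$. A sample $z=\{(x_i,y_i)\}_{i=1}^N$ is drawn independently from a Borel probability measure $\rho$ on $Z=D\times\{-1,1\}$, with marginal $\rho_X$ and regression function $f_\rho(x)=\EE(y\mid x)$. We regard $f:D\to[-1,1]$ as the classifier which answers $1$ with probability $(1+f(x))/2$. Its misclassification error is
\[
\mathcal R(f)=\frac12-\frac12\int_Z yf(x)\,d\rho .
\]
The minimizer is the Bayes rule $f_c=\sgn f_\rho$, where $\sgn0=1$, and $\mathcal R(f)-\mathcal R(f_c)$ is the excess error. A shallow ReLU network is a finite sum $\sum_k\beta_k(\alpha_k\cdot x-b_k)_+$.

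\begin{definition}
For $1\le p\le\infty$, a continuous function $F$ on $D$ belongs to the \textbf{Korobov space} $X^{2,p}(D)$ if it is zero on $\partial D$ and its weak derivatives of order at most two in each variable lie in $L_p$. We put
\[
\|F\|_{X^{2,p}}=\|\partial_1^2\cdots\partial_d^2F\|_{L_p(\mu)}+\|F\|_{L_p(\mu)} .
\]
\end{definition}

Deep networks \cite{MD,Suzuki,YF} and shallow networks \cite{LMZ} approximate such functions with exponents that do not tend to zero as $d$ grows. Liu \cite{Liu} studies the resulting classification rates for shallow networks, assuming that the minimizer of a convex risk can be approximated as well as a Korobov function. As is pointed out there, for the hinge loss that minimizer is the Bayes rule, which is typically discontinuous. It is then natural to place the regularity on the decision boundary, in the spirit of Mammen and Tsybakov \cite{MT}, and to assume only that $f_c=\sgn F$ with $F\in X^{2,p}(D)$. Dimension-free statistical rates are known for other structured boundaries \cite{CPV,HLSC}, and they hold here as well.

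The purpose of this paper is to find the number of examples required by low-degree learners, a standard model for efficient algorithms \cite{Hopkins,SW}. We assume bounded density, bounded noise and a margin condition, and we fix the accuracy. If $\|F\|_{X^{2,p}}\le B$ and $S=\sqrt B$, then $F$ is described by about $S$ parameters, while a grid that resolves it has $S^d$ cells. We show that the threshold is $S^{(d+1)/2}$, up to arbitrarily small powers of $S$.

The closest earlier work concerns discrete inputs. Daniely, Linial and Shalev-Shwartz \cite{DLS} proved a conditional gap between statistical and efficient sample complexity for halfspaces over $3$-sparse vectors, and showed that there is essentially none for $2$-sparse vectors. For planted constraint satisfaction and for completion of an $S\times\dots\times S$ tensor of order $d$, the familiar threshold is $S^{d/2}$ \cite{FPV,BM,MS}. The Korobov threshold is strictly larger, and it is nontrivial for $d=2$. The reason is that the space contains bumps on boxes of every aspect ratio.

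Our algorithm borrows the estimation of Gram matrices from tensor completion \cite{MS}, and the grouping of rows by their Gram entries from weak regularity theory \cite{FK,LS}. The lower bound uses planted labels with vanishing low-order correlations, as in \cite{FPV}. The new ingredients are a scheme which merges fine scales while it localizes on coarse ones, and a rank inequality for a connected family of anisotropic grids (Lemma~\ref{cluster}).

\section{Main Results}

Throughout, $d\ge2$, $1\le p\le\infty$, $0<\gamma<1/2$ and an integer $\Lambda\ge2\cdot4^d$ are fixed. Constants may depend on $d,\gamma,\Lambda$. Learners may be randomized and are told $B$.

\begin{definition}
A pair $(\rho,F)$ is \textbf{$B$-admissible} if $\rho_X\le\Lambda\mu$, $\|F\|_{X^{2,p}}\le B$, and
\begin{equation}\label{margin}
\rho_X(\{|F|\le t\})\le t\qquad\text{for all }t>0 .
\end{equation}
The class $\mathcal P(B)$ consists of those $\rho$ for which there is a $B$-admissible pair $(\rho,F)$ such that, $\rho_X$-almost everywhere,
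\begin{equation}\label{noise}
f_c=\sgn F\qquad\text{and}\qquad |f_\rho|\ge1-2\gamma .
\end{equation}
\end{definition}

Condition \eqref{margin} fixes the scale of $F$, so that $B$ is an inverse margin. Condition \eqref{noise} says that a label differs from the Bayes rule with probability at most $\gamma$. This is Massart noise \cite{MN}, and it implies the Tsybakov noise condition with every exponent.

The \emph{sample exponent} of a family of learners is the infimum of the numbers $e$ with the following property: for every $\varepsilon>0$, some learner of the family uses $N=O(B^e)$ examples and has expected excess error at most $\varepsilon$ on all of $\mathcal P(B)$, for all large $B$.

\subsection{Learning rate of shallow ReLU networks}

The first theorem is the statistical benchmark. It follows from standard arguments, which are given in the appendix.

\begin{theorem}\label{Thm1}
There are $B_0,C,c>0$ such that for $B\ge B_0$ and $N\in\NN$ the following holds. For a suitable finite set $\mathcal H$ of shallow ReLU networks, any minimizer $f_z$ of the empirical misclassification error over $\{\sgn f:f\in\mathcal H\}$ satisfies
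\[
\sup_{\rho\in\mathcal P(B)}\big(\EE\mathcal R(f_z)-\mathcal R(f_c)\big)\le C\big(\sqrt B/N\big)^{2/3}\log^{2d}(BN).
\]
For every learner, the supremum is at least $c\min\{1,(\sqrt B/N)^{2/3}\}$.
\end{theorem}

\subsection{General error bound for an efficient classifier}

\begin{definition}
A learner with predictions $f_z(x)\in[-1,1]$ has \textbf{degree} at most $\ell$ if $f_z(x)$ is a polynomial of degree at most $\ell$ in $y_1,\dots,y_N$ whenever $x,x_1,\dots,x_N$ and the internal randomness are fixed.
\end{definition}

The coefficients may depend on all the inputs in any measurable way, however expensive to compute.

\begin{theorem}\label{Thm2}
For all $\varepsilon,\delta>0$ there are constants $C,\ell$ and a learner of degree at most $\ell$, running in time polynomial in $N$, with the following property. If $B\ge2$ and
\[
N\ge C B^{\frac{d+1}4+\delta},
\]
then $\EE\mathcal R(f_z)\le\mathcal R(\sgn F)+\varepsilon$ for every $B$-admissible pair $(\rho,F)$.
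\end{theorem}

Neither part of \eqref{noise} is assumed in Theorem~\ref{Thm2}.

\subsection{Lower bounds under noise conditions}

The next theorem needs no complexity assumption, and it holds however small the noise level $\gamma$ is.

\begin{theorem}\label{Thm3}
For every $\delta>0$ there are $\varepsilon_0,c,B_0>0$ with the following property. Let $B\ge B_0$, $0<\varepsilon\le\varepsilon_0$ and
\[
N\le\frac1\varepsilon\Big(\frac B\varepsilon\Big)^{\frac{d+1}4-\delta}.
\]
Then every learner of degree at most $(B/\varepsilon)^c$ satisfies $\EE\mathcal R(f_z)-\mathcal R(f_c)\ge\varepsilon$ for some $\rho\in\mathcal P(B)$. For $\varepsilon=\varepsilon_0$, the marginal $\rho_X$ can be taken uniform on a fixed cube.
\end{theorem}

Theorems~\ref{Thm2} and \ref{Thm3} give part (i) of the following corollary. Part (ii) follows by solving the condition of Theorem~\ref{Thm3} for $\varepsilon$.

\begin{corollary}\label{Cor}
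(i) The sample exponent of learners of bounded degree, and also of learners of degree $B^{o(1)}$, is exactly $(d+1)/4$.

(ii) For every $\delta>0$ there is $c>0$ such that, for large $B$ and $N$, every learner of degree at most $N^c$ has expected excess error at least $N^{-\frac4{d+5}-\delta}$ for some $\rho\in\mathcal P(B)$.
\end{corollary}

In particular, such learners miss the rate $N^{-2/3}$ of Theorem~\ref{Thm1} in every dimension $d\ge2$.

We compare this with two other models. A \emph{statistical query learner} with parameter $N$ does not see examples. It submits functions $\varphi:Z\to[0,1]$ and receives $P_\varphi=\int\varphi\,d\rho$ up to an adversarial error $\max\{1/N,\sqrt{P_\varphi(1-P_\varphi)/N}\}$ \cite{FGRVX}. This is the usual model for gradient methods whose gradients are accurate to the sampling error of $N$ examples.

For a prime $q$, a \emph{sparse noisy equation} for $u\in\FF_q^n$ is a pair $(a,a\cdot u+e)$. Here $a$ is uniform among the vectors with $d$ nonzero entries, and $e$ is zero with probability $1-\gamma$ and a uniform nonzero element otherwise. The \emph{sparse LPN assumption} (learning parity with noise; see \cite{Alek,BBTV}) states that for every $\delta>0$, a randomized polynomial-time algorithm has advantage $o(1)$ in distinguishing $n^{d/2-\delta}$ independent equations for a uniform $u$ from equations with uniform right-hand sides.

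\begin{theorem}\label{Thm4}
(i) The sample exponent of statistical query learners making $B^{O(1)}$ queries is $d/2$.

(ii) If $d\ge3$ and the sparse LPN assumption holds for some prime $q\ge2/\gamma$, then the sample exponent of learners whose predictions are computed in time $B^{O(1)}$ lies in $[d/4,(d+1)/4]$.
\end{theorem}

The lower bounds in this supplementary theorem adapt the arguments of \cite{FPV,DLS}. It is proved in the appendix.

\section{Proof of Main Results}

\subsection{General error bound}

We first recall the sparse grid expansion \cite[Section 3]{BG}. An interval of \emph{generation} $s$ is one of the $2^s$ equal parts of $[-1,1]$. For $l\ge1$, let $h_{l,k}$ be the hat functions of height one on the intervals of generation $l-1$. They are affine on the intervals of generation $l$. For $\mathbf l\in\NN^d$, let $h_{\mathbf l,\mathbf k}$ be their tensor products, and put $|\mathbf l|=l_1+\dots+l_d$. If $\|F\|_{X^{2,p}}\le B$, then $F=\sum_{\mathbf l}F_{\mathbf l}$ uniformly, where
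\[
F_{\mathbf l}=\sum_{\mathbf k}c_{\mathbf l,\mathbf k}h_{\mathbf l,\mathbf k},\qquad
c_{\mathbf l,\mathbf k}=(-1)^d2^{d-|\mathbf l|}\int_Dh_{\mathbf l,\mathbf k}\,\partial_1^2\cdots\partial_d^2F\,d\mu .
\]
For fixed $\mathbf l$ the $2^{|\mathbf l|-d}$ supports do not overlap, so
\begin{equation}\label{coef}
\sum_{\mathbf k}|c_{\mathbf l,\mathbf k}|\le2^{d-|\mathbf l|}B .
\end{equation}

\begin{lemma}\label{sparse}
Let $(\rho,F)$ be $B$-admissible, $L\in\NN$, and $g=\sum_{|\mathbf l|\le L}F_{\mathbf l}$.

(i) $\rho_X(\{\sgn g\ne\sgn F\})\le C(BL^{d-1}4^{-L})^{1/2}$.

(ii) Let $I$ be an interval of generation $s\le L$ in the variable $x_j$, and $Q'$ a cube of generation $L-s$ in the remaining variables $x'$. The functions $g(x_j,\cdot)|_{Q'}$, $x_j\in I$, lie in a linear space of dimension at most $2^{d-1}+2$.
\end{lemma}

\begin{proof}
Since $\int h_{\mathbf l,\mathbf k}\,d\mu=2^{-|\mathbf l|}$, \eqref{coef} gives $\|F-g\|_{L_1(\mu)}\le CBL^{d-1}4^{-L}$. The signs differ only where $|F|\le t$ or $|F-g|>t$. This set has $\rho_X$-measure at most $t+\Lambda\|F-g\|_{L_1(\mu)}/t$, and optimizing $t$ proves (i).

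The terms with $l_j\le s$ are affine in $x_j$ on $I$, so their sum has the form $A_0(x')+x_jA_1(x')$. Every other term has $l_i\le L-s$ for all $i\ne j$, and is therefore affine in each variable of $x'$ on $Q'$. This proves (ii).
\end{proof}

Below, $\av$ denotes a uniform average. The rows $a$ and the columns $b$ of a matrix carry uniform probability measures, and matrices act on the corresponding $L_2$ spaces. Thus $G=MM^*$ has entries $G(a,a')=\av_bM(a,b)M(a',b)$.

\begin{lemma}\label{merge}
Let $|M(a,b)|\le\Lambda$, $G=MM^*$ and $\kappa\in\NN$. Let $\widetilde G$ be a random matrix with $\EE(\widetilde G(a,a')-G(a,a'))^2\le8\Lambda^3/\kappa$ for all $a,a'$. Draw rows $a_1,\dots,a_\kappa$ uniformly, independently of each other and of $\widetilde G$. Let $P$ average over the rows $a$ with the same vector $(\widetilde G(a,a_i))_{i\le\kappa}$, and let $P^\perp$ be the complementary projection. Then the operator norm satisfies
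\[
\EE\|P^\perp M\|\le2\Lambda\kappa^{-1/8}.
\]
\end{lemma}

\begin{proof}
Write $G_a=G(\cdot,a)$, so that $G^2=\av_aG_a\otimes G_a$. Since $\|P^\perp M\|^2=\|P^\perp GP^\perp\|\le\|P^\perp G\|$,
\[
\|P^\perp M\|^4\le\|P^\perp G^2P^\perp\|\le\Big\|G^2-\frac1\kappa\sum_iG_{a_i}\otimes G_{a_i}\Big\|_{HS}+\frac1\kappa\sum_i\|P^\perp G_{a_i}\|^2 .
\]
Each $G_a\otimes G_a$ has Hilbert--Schmidt norm at most $\Lambda^4$, so the first term has mean at most $\Lambda^4/\sqrt\kappa$. Since $P^\perp\widetilde G_{a_i}=0$, we have $\|P^\perp G_{a_i}\|\le\|G_{a_i}-\widetilde G_{a_i}\|$, and the second term has mean at most $8\Lambda^3/\kappa$. Jensen's inequality finishes the proof.
\end{proof}

We also use Dudley's covering bound \cite{Dudley}. If $V$ is a space of real functions of dimension at most $k$ and $\eta>0$, then for any probability measure the class $\{\sgn h:h\in V\}$ has an $\eta$-net in $L_1$, consisting of members of the class, whose size is bounded in terms of $k$ and $\eta$ only.

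\begin{proof}[Proof of Theorem~\ref{Thm2}]
Fix $m\in\NN$ with $\frac{d+1}4\cdot\frac{4m+2}{4m-1}\le\frac{d+1}4+\delta$. Let $R$ be the least power of two with $R^{4m-1}\ge B$ and $R\ge R_0$, where $R_0$ is a large constant. Take $g$ from Lemma~\ref{sparse} with $2^L=R^{2m}$. Then $B4^{-L}\le1/R$, so for large $R_0$,
\begin{equation}\label{start}
\mathcal R(\sgn g)+d\Lambda/R\le\mathcal R(\sgn F)+\varepsilon/4 .
\end{equation}
An interval of \emph{level} $t$ is one of the $R^t$ equal parts of $[-1,1]$. A cube of level $t$ is a product of such intervals.

\medskip\noindent\emph{1. The partitions.}
The algorithm performs $T=(m+1)d$ steps $(t,j)$. Here $t$ runs through $2m,2m-1,\dots,m$, and for each $t$ the index $j$ runs through $1,\dots,d$.

Before step $(t,j)$, every cube $Q=Q_1\times\dots\times Q_d$ of level $2m-t$ has the following structure. The side $Q_i$ is cut into intervals, of level $t$ if $i<j$ and of level $t+1$ if $i\ge j$. Its points carry colours from $\{1,\dots,K\}$, and the colouring may depend on $Q$. An \emph{atom} is a pair consisting of one of these intervals and a colour. We identify it with the corresponding set of points, which may be empty. A \emph{cell} is a product of $d$ atoms, one from each side of $Q$.

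Initially $Q=D$ and $K=1$. After step $(t,d)$ with $t>m$, each cube is divided into cubes of level $2m-t+1$, which inherit its colourings. No atom is cut, because $2m-t+1\le t$.

For the analysis, a \emph{selection} $\xi$ assigns to every atom a point of its interval. Let $c_\xi$ be the classifier which equals $\sgn g(\xi(A_1),\dots,\xi(A_d))$ on the cell $A_1\times\dots\times A_d$, and put
\[
\Gamma=\max_\xi\int_Zy\,c_\xi(x)\,d\rho .
\]
We shall show that $\Gamma$ stays nearly as large as $\int y\sgn g\,d\rho$ while the number of cells falls.

For the initial partition, choose the points of $\xi$ independently and uniformly. On a line parallel to an axis, $g$ is affine on each interval of level $2m$. Hence $\sgn g$ is nonconstant on at most one of its $R$ subintervals of level $2m+1$. Replacing the coordinates of a uniform point by the selected points one at a time gives $\EE\mu(\{c_\xi\ne\sgn g\})\le d/R$. So initially
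\begin{equation}\label{init}
\Gamma\ge\int_Zy\sgn g\,d\rho-2d\Lambda/R .
\end{equation}

\medskip\noindent\emph{2. One step.}
Step $(t,j)$ acts on every box $I\times Q'$, where $Q$ is a cube of level $2m-t$, $I\subset Q_j$ is an interval of level $t$, and $Q'=\prod_{i\ne j}Q_i$. The \emph{rows} of the box are the $RK$ atoms in $I$. Its \emph{columns} are the $WK^{d-1}$ products of atoms of the other sides, where $W$ is the number of products of current intervals in $Q'$. Let $v$ be the $\mu$-measure of a product of $d$ current intervals, so that $\mu(I\times Q')=RWv$. Put
\[
M(a,b)=\frac1v\int_Zy\,1_{a\times b}(x)\,d\rho,\qquad G=MM^* .
\]
Then $|M(a,b)|\le\Lambda$.

For an integer $\kappa$ chosen below, take two fresh batches of
\[
n=\big\lceil\kappa/(v\sqrt W)\big\rceil
\]
examples. The same batches serve all boxes. Let $M_1,M_2$ be the empirical versions of $M$ from the two batches, and let $\widehat G=M_1M_2^*$. Truncate its entries to $[-\Lambda^2,\Lambda^2]$ and round them to multiples of $1/\kappa$, obtaining $\widetilde G$. Draw independent uniform rows $a_1,\dots,a_\kappa$, and give the points of the row $a$ the new colour $(\widetilde G(a,a_i))_{i\le\kappa}$. The interval $I$ now replaces its $R$ subintervals, and $K$ is replaced by $\max\{K,(2\Lambda^2\kappa+1)^\kappa\}$.

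Condition on the earlier steps. For a fixed vector $\zeta$, the quantity $\av_bM_1(a,b)\zeta(b)$ is the mean of $n$ independent variables. Each has second moment at most $\frac\Lambda{vW}\av_b\zeta(b)^2$, since the sets $a\times b$ are disjoint and have mass at most $\Lambda v$. Also $\EE M_2(a',b)^2\le\Lambda^2+\Lambda/(nv)$. Apply the first bound with $\zeta=M_2(a',\cdot)$, and then to the second batch with $\zeta=M(a,\cdot)$. This gives
\[
\EE\big(\widehat G(a,a')-G(a,a')\big)^2\le\frac\Lambda{nvW}\Big(2\Lambda^2+\frac\Lambda{nv}\Big)\le\frac{3\Lambda^3}\kappa .
\]
Thus $\widetilde G$ satisfies the hypothesis of Lemma~\ref{merge}.

\medskip\noindent\emph{3. The loss in one step.}
In this part $K$ is the number of colours before the step. Let $\xi$ attain $\Gamma$ before the step. On a given box, let $c(a,b)=\sgn g(\xi(a),\xi(b))$, where $\xi(b)\in Q'$ is formed coordinatewise. The box contributes
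\[
\mu(I\times Q')\,K^d\av_{a,b}M(a,b)c(a,b)
\]
to $\Gamma$. For each new atom in $I$, pick uniformly one of the rows which received its colour, and keep the point selected for that row. If there is no such row, pick any point of $I$. Keep the selected points on the other sides, and choose arbitrary points for their new, empty atoms. In expectation this replaces $c$ by $Pc$. The average above therefore decreases by $\av_{a,b}(P^\perp M)(a,b)c(a,b)$.

Let $\eta>0$. By Lemma~\ref{sparse}(ii) and Dudley's bound, the rows split into at most $H=H(d,\eta)$ groups $E_h$, with sign vectors $c_h$, such that
\[
\av_{a,b}\Big|c(a,b)-\sum_h1_{E_h}(a)c_h(b)\Big|\le\eta .
\]
The entries of $P^\perp M$ are at most $2\Lambda$ in modulus. Hence the decrease is at most $2\Lambda\eta+H\|P^\perp M\|$. Summing over the boxes and using Lemma~\ref{merge}, we find that the expected decrease of $\Gamma$ is at most
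\[
2\Lambda K^d\big(\eta+H\kappa^{-1/8}\big).
\]
Choose $\eta$ and then $\kappa$ so that this is at most $\varepsilon/(2T)$. By induction over the steps, all values of $K$ and $\kappa$ are independent of $B$.

\medskip\noindent\emph{4. The classifier.}
After the last step, both cubes and intervals have level $m$, so there are at most $K^dR^{md}$ cells. Take a last batch of $\kappa'R^{md}$ examples. For a cell $A$, let $s_A=\int y1_A\,d\rho$, let $\widehat s_A$ be its empirical version, and set $f_z=\sgn\widehat s_A$ on $A$. We have $s_A\sgn\widehat s_A\ge|s_A|-2|s_A-\widehat s_A|$ and $\sum_A|s_A|\ge\Gamma$. Moreover,
\[
\EE\sum_A|s_A-\widehat s_A|\le\sum_A\sqrt{\frac{\rho_X(A)}{\kappa'R^{md}}}\le\sqrt{K^d/\kappa'}\le\varepsilon/4
\]
for a large constant $\kappa'$. With \eqref{start}, \eqref{init} and part 3, this yields
\[
\EE\mathcal R(f_z)\le\mathcal R(\sgn F)+3\varepsilon/4 .
\]

In step $(t,j)$ we have $vW=R^{-(t+1)-(2m-t)(d-1)}$ and $W\le R^{(2t+1-2m)(d-1)}$. Therefore
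\[
\frac1{v\sqrt W}\le R^{t+1+(d-1)(m+1/2)}\le R^{(2m+1)(d+1)/2}\le CB^{\frac{d+1}4+\delta}.
\]
The number $R^{md}$ obeys the same bound, so the total number of examples is as claimed. Colours are constant on intervals of level $2m+1$. All tables therefore have size polynomial in $R$, and the running time is polynomial.

\medskip\noindent\emph{5. The degree.}
Let $\chi_s(x)$ be the vector of the $d$ colours of $x\in D$ after $s$ steps. To compute it we need $\chi_{s-1}(x)$ and the $\kappa$ numbers $\widehat G(a,a_i)$, where $a$ is the row containing $x_j$.

Each of these numbers is a sum over pairs of examples, one from each batch. A pair can contribute only if its $j$-th coordinates lie in the intervals of $a$ and $a_i$, respectively, and its other coordinates lie in the same one of the $W$ products of intervals in $Q'$. This condition involves no labels. The expected number of pairs satisfying it is at most $n^2W(\Lambda v)^2\le4\Lambda^2\kappa^2$. For each such pair we need two labels and two values of $\chi_{s-1}$.

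Let $e_s$ be the supremum over $x$ of the expected number of labels requested by this recursion. Since the batches are independent, $e_0=0$ and
\[
e_s\le e_{s-1}+8\Lambda^2\kappa^3(1+e_{s-1}).
\]
To compute $f_z(x)$ we need $\chi_T(x)$, together with the labels and colours of the examples of the last batch in the same cube of level $m$. The expected number of labels is thus at most $e_*=e_T+\Lambda\kappa'(1+e_T)$, which is independent of $B$.

Put $\ell=\lceil4e_*/\varepsilon\rceil$, and answer $1$ whenever more than $\ell$ labels are requested. By Markov's inequality this adds at most $\varepsilon/4$ to the expected error. The set of requested labels does not depend on their values. Each prediction is therefore a function of at most $\ell$ signs, and hence a polynomial of degree at most $\ell$.
\end{proof}

\subsection{Lower bound under noise conditions}\label{lower}

Let $U=[0,\frac12)^d$, let $\nu$ be the uniform probability measure on $U$, and write $t=2x\in[0,1)^d$. Fix $m\in\NN$ and let $R$ be a large integer. Put
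\[
\mathcal L=\{\lambda\in\ZZ_+^d:\lambda_1+\dots+\lambda_d=m\},\qquad J=|\mathcal L| .
\]
The \emph{grid} $\lambda$ cuts the $j$-th side of $U$ into $R^{\lambda_j}$ equal parts, so every grid has $R^m$ boxes. Call $s\ge2$ points of $U$ a \emph{cluster} if no box of any grid contains exactly one of them, and the graph which joins two points when they share a box of some grid is connected.

\begin{lemma}\label{cluster}
The probability that $s$ independent points with law $\nu$ form a cluster is at most
\[
s^{Js}R^{-(s-1)\left(\frac{(d+1)m}2-1\right)} .
\]
\end{lemma}

\begin{proof}
Each grid induces a partition of $\{1,\dots,s\}$, and there are at most $s^{Js}$ systems of partitions. Fix a system which describes a cluster. For $V\subset\mathcal L$, join two indices if they lie in the same block for some $\lambda\in V$. Let $r(V)$ be $s$ minus the number of components of this graph. This is the rank of its edge set in the graphic matroid, so $r$ is nondecreasing and submodular. By the definition of a cluster,
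\[
r(\{\lambda\})\ge s/2\quad(\lambda\in\mathcal L),\qquad r(\mathcal L)=s-1 .
\]

For $1\le j\le d$ and $1\le a\le m$, let $V_{j,a}=\{\lambda:\lambda_j\ge a\}$, which is nonempty. If the points induce the fixed system, then the $a$-th digit of $t_j$ in base $R$ is constant on each component for $V_{j,a}$. All digits are independent and uniform. The probability of the system is therefore at most $R^{-\sum_{j,a}r(V_{j,a})}$.

Any two elements of $\mathcal L$ are linked by moves which transfer one unit from one coordinate to another. So we can list them as $\lambda^1,\dots,\lambda^J$ in such a way that each $\lambda^i$, $i\ge2$, is one move away from an earlier element. Put
\[
\Delta_i=r(\{\lambda^1,\dots,\lambda^i\})-r(\{\lambda^1,\dots,\lambda^{i-1}\})\ge0 .
\]
Then $\sum_i\Delta_i=s-1$. If $\lambda^{i_0}$ is the first element of $V$, submodularity gives
\[
r(V)\ge r(\{\lambda^{i_0}\})+\sum_{i>i_0,\ \lambda^i\in V}\Delta_i .
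\]
Sum this over the $dm$ sets $V_{j,a}$. Exactly $m$ of them contain $\lambda^1$, and for these the first term is $\Delta_1$. For the other $(d-1)m$ sets it is at least $s/2$. For $i\ge2$, exactly $m-1$ sets contain both $\lambda^i$ and its earlier neighbour, so $\Delta_i$ occurs at least $m-1$ times. Hence
\[
\sum_{j,a}r(V_{j,a})\ge\frac{(d-1)ms}2+(m-1)(s-1)\ge(s-1)\Big(\frac{(d+1)m}2-1\Big).
\]
A union bound over the systems proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm3}]
Parts 1 and 2 below apply to every $m\ge1$. Their constants do not depend on $R$.

\medskip\noindent\emph{1. The boundaries.}
Fix a prime $q\ge2/\gamma$. Attach an independent uniform element of $\FF_q$ to every box of every grid. Call the whole collection $u$, and let $u_\lambda(x)$ be the element attached to the box of grid $\lambda$ containing $x$. On $U$ define
\[
b_\lambda(x)=\prod_{j:\lambda_j>0}\sin^2(\pi R^{\lambda_j}t_j),\qquad\Sigma=\sum_{\lambda\in\mathcal L}b_\lambda .
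\]
The Hardy--Littlewood maximal function of the law of $\Sigma$ under $\nu$ exceeds $7$ on a set of length at most $3/7$. So there is $\theta\in[J-\frac34,J-\frac14]$ such that, with $A=14$,
\begin{equation}\label{anti}
\nu(\{|\Sigma-\theta|\le s\})\le As\qquad\text{for all }s>0 .
\end{equation}

Let $E=\{x\in U:\Sigma(x)>\theta\}$. For a small $\eta=\eta(d,m)$, this set contains every point for which the fractional parts of $R^at_j$, $1\le a\le m$, $1\le j\le d$, are within $\eta$ of $1/2$. For $R\ge2/\eta$, this is ensured by restricting each of $md$ independent digits to a set of at least $\eta R$ values. Thus $\nu(E)\ge c_0:=\eta^{md}$.

Let $U'=[-\frac34,-\frac14]^d$. Fix smooth functions $\Pi,\Pi'$ with disjoint supports in the interior of $D$, equal to one on $U$ and on $U'$, respectively. Put
\[
F_u=A\,\Pi\cdot\Big(\sum_{\lambda\in\mathcal L}1_{\{u_\lambda=0\}}b_\lambda-\theta\Big).
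\]
The term with index $\lambda$ depends only on the variables with $\lambda_j>0$, and it is extended by zero when one of them leaves $[0,\frac12)$. It is a sum of nonoverlapping tensor products of $W^{2,\infty}$ bumps. Its derivatives of order at most two in each variable are bounded by $C\prod_jR^{2\lambda_j}=CR^{2m}$. Hence $\|F_u\|_{X^{2,p}}\le CR^{2m}$ for all $p$.

On $U$ we have $F_u=A(\Sigma-\theta)$ where all $u_\lambda(x)$ vanish, and $F_u\le-A/4\le-1$ elsewhere. By \eqref{anti}, $F_u$ satisfies \eqref{margin} with respect to $\nu$. Within $U$, it is positive exactly on
\[
E_u=\{x\in E:u_\lambda(x)=0\text{ for all }\lambda\}.
\]

\medskip\noindent\emph{2. The labels.}
Define $\psi$ on $\FF_q$ by $\psi(0)=1$ and $\psi=-1/(q-1)$ elsewhere, so that $\psi$ has mean zero. Let $\bar y=2/q-1$ and $\tau=2-2\gamma-2/q$. Let $\rho_u$ have marginal $\nu$ and regression function
\begin{equation}\label{reg}
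f_u(x)=\bar y+\tau1_E(x)\prod_{\lambda\in\mathcal L}\psi(u_\lambda(x)).
\end{equation}
On $E_u$ this equals $1-2\gamma$. Elsewhere $|f_u-\bar y|\le\tau/(q-1)\le2/q$, so $-1\le f_u\le-1+2\gamma$. Thus \eqref{noise} holds with $F=F_u$. Since $\EE_uf_u=\bar y<0$ and $|f_u|=2(f_u)_+-f_u$,
\begin{equation}\label{bayes}
\EE_u\int|f_u|\,d\nu\ge|\bar y|+4\varepsilon_0,\qquad\varepsilon_0:=\tfrac12(1-2\gamma)q^{-J}c_0 .
\end{equation}

For $0<w\le1$, let $\rho_u^w=w\rho_u+(1-w)\rho'$, where $\rho'$ is uniform on $U'$ with label $1$. The function $wF_u+\Pi'$ satisfies \eqref{margin} and \eqref{noise} for this measure. Consequently, for a constant $C_1$,
\begin{equation}\label{member}
\rho_u^w\in\mathcal P(B)\qquad\text{whenever }C_1(wR^{2m}+1)\le B .
\end{equation}

\medskip\noindent\emph{3. The parameters.}
Take $m>2/\delta$, $c=1/(10mJ)$ and $w=\varepsilon/\varepsilon_0$. Let $R$ be the largest integer allowed by \eqref{member}. Then $R^{2m}$ is comparable to $B/\varepsilon$. If $B_0$ is large, then $R$ is large, and the assumptions on $N$ and on the degree $\ell$ give
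\[
wN\le R^{\frac{(d+1)m}2-2},\qquad(\ell+1)^{2J}\le\sqrt R .
\]

Draw $u$, then the sample from $\rho_u^w$ and a test example $(x_0,y_0)$ from $\rho_u$. The points $x_0,\dots,x_N$ are independent of $u$. Call them \emph{bad} if $x_0$ forms a cluster with at most $\ell$ sample points in $U$. By Lemma~\ref{cluster} and $s^{Js}\le(\ell+1)^{2J(s-1)}$, this has probability at most
\[
\sum_{s=2}^{\ell+1}\Big(wN(\ell+1)^{2J}R^{1-\frac{(d+1)m}2}\Big)^{s-1}\le2R^{-1/2}\le2\varepsilon_0 .
\]

\medskip\noindent\emph{4. Vanishing correlation.}
Fix the internal randomness and points which are not bad. The labels in $U'$ are constant. So $f_z(x_0)$ is a linear combination of products $\prod_{i\in I}(y_i-\bar y)$, where $I$ is a set of at most $\ell$ indices of sample points in $U$. The labels are independent given $u$, and \eqref{reg} yields
\[
\EE\prod_{i\in I\cup\{0\}}(y_i-\bar y)=\prod_{i\in I\cup\{0\}}\tau1_E(x_i)\cdot\EE_u\prod_{i\in I\cup\{0\}}\prod_{\lambda\in\mathcal L}\psi(u_\lambda(x_i)).
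\]
Some box contains exactly one of these points, since otherwise the connected component of $x_0$ would be a cluster. The variable of that box contributes an independent factor of mean zero, so the expectation vanishes. It follows that
\[
\EE\,y_0f_z(x_0)=\bar y\,\EE f_z(x_0)\le|\bar y| .
\]

Averaging over all points and the internal randomness gives $\EE\,y_0f_z(x_0)\le|\bar y|+2\varepsilon_0$. The contribution of $U'$ to the excess error is nonnegative. By \eqref{bayes}, the expected excess error averaged over $u$ is therefore at least
\[
\frac w2\Big(\EE_u\int|f_u|\,d\nu-\EE\,y_0f_z(x_0)\Big)\ge w\varepsilon_0=\varepsilon .
\]
Some $u$ attains this bound. When $\varepsilon=\varepsilon_0$ we have $w=1$, and the marginal is $\nu$.
\end{proof}

The vanishing of the covariance in part 4 does not use $|f_z|\le1$. Unless the points are bad, every real polynomial of degree at most $\ell$ in the training labels is uncorrelated with the test label.

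\section{Discussion}

\begin{table}[h!]
\centering
\begin{tabular}{l c l}
\hline\hline
learners & sample exponent & source\\
\hline
unrestricted & $1/2$ & Theorem~\ref{Thm1}\\
degree $O(1)$ or $B^{o(1)}$ & $(d+1)/4$ & Theorems~\ref{Thm2} and \ref{Thm3}\\
polynomial time & at most $(d+1)/4$ & Theorem~\ref{Thm2}\\
polynomial time, $d\ge3$ & at least $d/4$ & Theorem~\ref{Thm4}, under sparse LPN\\
statistical queries & $d/2$ & Theorem~\ref{Thm4}\\
\hline
\end{tabular}
\caption{Exponent of the Korobov norm $B$ in the number of examples}
\end{table}

The exponent $d/2$ is that of a histogram on a full grid. So mixed smoothness of the boundary gives statistical query learners no better exponent than the histogram, while the algorithm of Theorem~\ref{Thm2} reaches the geometric mean of the histogram and the minimax sample sizes.

The output of that algorithm can be turned into a shallow ReLU classifier in polynomial time, at the cost of the degree bound. Indeed, it is constant on a grid of polynomial size, so a Fej\'er mean of polynomial order is close to it in $L_1(\mu)$. Each plane wave in that mean can then be replaced by a piecewise linear interpolant.

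Three questions remain open. First, $(d+1)/4$ is proved to be optimal for low-degree learners, and we do not prove this for all polynomial-time learners. Second, the constants in Theorem~\ref{Thm2} grow very quickly as $\varepsilon$ and $\delta$ decrease, so the theorem does not show that the rate in Corollary~\ref{Cor}(ii) is attained. Third, the algorithm uses the bound on the density, and the exponent for arbitrary marginals may be larger.

\section{Appendix}

\begin{proof}[Proof of Theorem~\ref{Thm1}]
Let $\eta=(\sqrt B/N)^{2/3}$. For the upper bound we may assume $\eta\le1/2$. By \eqref{coef}, the terms with $|\mathbf l|>L=\lceil C\log(B/\eta)\rceil$ contribute at most $\eta/2$ in the uniform norm. Round the other coefficients towards zero to multiples of $\eta'=\eta/(2L^d)$. This changes the function by at most $\eta/2$. For each $\mathbf l$, the number of nonzero rounded coefficients is at most
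\[
\min\{2^{|\mathbf l|-d},\,2^{d-|\mathbf l|}B/\eta'\}\le\sqrt{B/\eta'},
\]
and each is specified by $O(L)$ bits.

Shallow ReLU networks are dense in $C(D)$ \cite{Pinkus}, so each rounded function is within $\eta$ of a network. We obtain a set $\mathcal H$ with $\log|\mathcal H|\le C\sqrt{B/\eta}\,L^{2d}$ which approximates every $F$ of norm at most $B$ uniformly within $2\eta$. By \eqref{margin}, the sign of some member has excess error at most $2\eta$.

By \eqref{noise}, the variance of the excess loss of a classifier is at most $(1-2\gamma)^{-1}$ times its mean. Bernstein's inequality and a union bound over $\mathcal H$ give
\[
\EE\mathcal R(f_z)-\mathcal R(f_c)\le C\Big(\eta+\frac{\log(2|\mathcal H|)}N\Big)\le C\eta\log^{2d}(BN).
\]

For the lower bound, let $w=c\min\{1,\eta\}$ and $S=\lceil2wN\rceil$. Cut $U$ into $S$ equal strips in the first variable. With independent uniform signs, let $F=\pm2\,\Pi\sin^2(\pi St_1)$ on the strips, extended as in Section~\ref{lower}. Put mass $w$ uniformly on the half of $U$ where $|F|\ge1$, with label $\sgn F$, and give mass $1-w$ to $\rho'$. The function $wF+\Pi'$ satisfies \eqref{margin}. Its norm is at most $C(w^3N^2+1)\le B$ if $c$ is small and $B_0$ is large. Each strip is missed by the sample with probability at least $1/2$, and its sign is then independent of the sample. So the mean excess error is at least $w/4$.
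\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm4}]
For the upper bound in (i), use the initial partition in the proof of Theorem~\ref{Thm2}. For large $m$ it has $n=R^{(2m+1)d}\le CB^{d/2+\delta}$ cubes. Query the mass of each cube with each label and take the majority. The total error of the answers is at most $2n/N+\sqrt{2n/N}$. By \eqref{start} and \eqref{init}, $N=Cn$ suffices. The upper bound in (ii) is Theorem~\ref{Thm2}.

For the lower bounds, use parts 1 and 2 of the proof of Theorem~\ref{Thm3} with $m=1$, $w=1$ and $R^2$ comparable to $B$. The law of $\Sigma$ is now independent of $R$, and $d-\frac12$ is a regular value of $\Sigma$. So we may take $\theta=d-\frac12$ in \eqref{anti}, with a constant $A=A(d)\ge4$. The collection $u$ consists of $d$ blocks of $R$ variables $u_{j,k}$. Let $\rho_0$ have marginal $\nu$ and constant regression function $\bar y$.

(i) Let $N\le B^{d/2-\delta}$. For a query $\varphi$, let $P_u$ and $P_0$ be its means under $\rho_u$ and $\rho_0$. Summing over the $R^d$ equal subcubes $Q_k$ of $U$, we have
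\[
P_u-P_0=\sum_k\omega_k\prod_{j=1}^d\psi(u_{j,k_j}),\qquad\omega_k=\frac\tau2\int_{Q_k\cap E}\big(\varphi(x,1)-\varphi(x,-1)\big)\,d\nu .
\]
By Cauchy--Schwarz,
\[
\sum_k\omega_k^2\le CR^{-d}\,\mathrm{Var}_{\rho_0}\varphi\le CR^{-d}P_0(1-P_0).
\]
Khintchine's inequality for bounded centred variables, applied in each block together with Minkowski's inequality, gives $\|P_u-P_0\|_{L_s}\le C_s(\sum_k\omega_k^2)^{1/2}$ for every $s\ge2$. Hence
\[
(P_u-P_0)^2\le P_0(1-P_0)/(2N)
\]
outside an event of probability $C_s'B^{-\delta s/2}$. Since $P_0(1-P_0)\le P_u(1-P_u)+|P_u-P_0|$, this inequality makes $P_0$ a permitted answer.

Fix the internal randomness and run the learner with the answers $P_0$. Its output $f$ is independent of $u$, so $\EE_u\int ff_u\,d\nu\le|\bar y|$. Take $s$ large and use a union bound over the $B^{O(1)}$ queries. For large $B$, this run is valid for $\rho_u$ with probability at least $1-\varepsilon_0$. Against an oracle which answers $P_0$ whenever it may, the mean correlation of the output with the label is thus at most $|\bar y|+2\varepsilon_0$. By \eqref{bayes}, the mean excess error is at least $\varepsilon_0$.

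(ii) Suppose that a polynomial-time learner has expected excess error at most $\varepsilon_0$ with $N\le B^{d/4-\delta}$ examples, for all large $B$. Take $n=dR$ and $n^{d/2-\delta}$ equations. Keep those with one variable in each block. They form a constant fraction, so more than $N$ remain with probability $1-o(1)$.

An equation in the variables $u_{1,k_1},\dots,u_{d,k_d}$ is converted into an example by choosing $x$ uniformly in $Q_k$. If $x\in E$, put $y=1$ exactly when the right-hand side is zero. If $x\notin E$, put $y=1$ with probability $1/q$. Polynomially many digits of $x$ suffice for this, up to an event of negligible probability.

Expanding in the characters of $\FF_q$, and averaging over the nonzero coefficients and the error, gives
\[
\mathrm{Prob}\{a\cdot u+e=0\}=\frac1q+\Big(\frac{q-1}q-\gamma\Big)\prod_{j=1}^d\psi(u_{j,k_j}).
\]
So noisy equations yield examples from $\rho_u$, and uniform right-hand sides yield examples from $\rho_0$. Train on $N$ examples and test on one more. By \eqref{bayes}, the prediction is correct with probability at least $\frac12(1+|\bar y|)+\varepsilon_0$ in the first case. In the second case this probability is at most $\frac12(1+|\bar y|)$. This contradicts the sparse LPN assumption.
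\end{proof}

\end{document}
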